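# A local post-optimality algorithm for matching, with applications to undirected shortest paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** An algorithm is described which restores the canonical dual solution of a matching problem on a hypomatchable graph after one edge weight is increased. For generic weights, its time is nearly proportional to the number of edges at the vertices whose dual values change. It is applied to shortest paths in an undirected graph with $m$ edges and integer weights of absolute value at most $W$. If the weight of every circuit is at least $\epsilon$ times the sum of the absolute weights of its edges, then exact distances from a source are found in expected time $O(\epsilon^{-1}m\log^6(mW))$. Assuming only that no circuit is negative, we obtain distances with a small additive error in near-linear time. We also obtain, for fixed $\epsilon$ and in near-linear time, a proof that a given minimum $T$-join is within a factor $1+\epsilon$ of optimal.

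*Key words:* Optimum Matching, Post-Optimality, Shortest Paths, Negative Weights, $T$-Joins.

## 1. Introduction

Let $G$ be a connected, undirected, loopless graph with $n\ge2$ vertices and $m$ edges, having integer weights $w_j$ with $|w_j|\le W$, where $W\geq 2$. The weights are *conservative* if no circuit has negative weight. The *undirected shortest path problem* is to find, for conservative weights, the least weight of a simple path from a given vertex $s$ to each other vertex.

A negative edge cannot be replaced by two opposite arcs, and the problem is solved by reduction to optimum matching [9]. Ignoring logarithmic factors, the best published bounds known to us are $nm$, $m\sqrt n$ and $Wn^\omega$ [7], [11]. For directed graphs, Bernstein, Nanongkai and Wulff-Nilsen [3] have obtained a near-linear bound. The recent fast algorithms for matching in general graphs [12], [14] concern maximum cardinality.

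Testing whether weights are conservative is the same as testing whether a given $T$-join, for instance a solution of the Chinese postman problem, is optimal. In their discussion of post-optimality, Cunningham and Marsh [5, Section 7] point out that they know of no reason why proving optimality should be easier than optimizing. We give near-linear algorithms for several proving problems of this kind.

Say that $w$ has *margin* $\epsilon$, where $0<\epsilon\le1$, if

$$w(C)\ \ge\ \epsilon\,|w|(C)\quad\text{for every circuit }C. \tag{1}$$

Here $|w|(C)$ is the sum of the absolute weights on $C$. Our main result is that, under (1), exact distances and a proof that $w$ is conservative can be found in expected time $O(\epsilon^{-1}m\log^6(mW))$. For arbitrary conservative weights we deduce two further results:

- Distances can be found in near-linear time with an error of at most any fixed fraction of the negative weight on a shortest path.
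- Exact distances can be found in time near $(1+\eta)m$ if no shortest path from $s$ has more than $\eta$ negative edges.

We know of no earlier near-linear bound for these problems, even for fixed $\epsilon<1$ or fixed $\eta\ge1$. We do not obtain an exact near-linear algorithm for all conservative weights.

The main tool is a post-optimality algorithm. The method of [5] grows one alternating tree for each vertex at which weights have changed, and each tree may cover the whole graph. Ours does work only where the dual values change. Such algorithms are known for directed shortest paths [15]. The difficulty for matching is that a small change can disturb many large nested odd sets. The new device is a step which absorbs unaffected parts of the graph into the root of the tree without examining them.

Several ingredients are taken from earlier work. The canonical dual solution is due to Gabow [10], and its description by a spanning tree to Cygan, Gabow and Sankowski [6]. The plan of repairing a dual solution along a hierarchy of low-diameter partitions comes from [3]. The perturbation argument is a variant of the isolating lemma [13].

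Sections 2 through 5 describe and justify the post-optimality algorithm. Section 6 treats changes on many edges, Section 7 proves the shortest path theorem, and Section 8 gives its consequences. Arithmetic on $O(\log(mW))$-bit numbers is counted at unit cost.

## 2. Preliminaries: The canonical dual solution

In Sections 2 through 6, $H$ is a simple graph with vertex-set $V$, $|V|\ge3$, having $m$ edges and real weights $c_j$. We assume that $H$ is *hypomatchable*: $H-v$ has a perfect matching for every $v$. Let $f(v)$ be the maximum weight of such a matching, and define the *height* of an edge by

$$h(uv)=f(u)+f(v)+c_{uv}.$$

For $R\subseteq V$, $\operatorname{vol}(R)$ is the sum of the degrees in $R$, and $\gamma(R)$ is the set of edges with both ends in $R$. A matching *fills* an odd set $S$ if it has $q_S=\frac12(|S|-1)$ edges in $\gamma(S)$.

Let $\mathcal S$ be a nested family of subsets of $V$. We call its sets, together with the singletons, *members*. The *children* of $S\in\mathcal S$ are the maximal members properly contained in $S$. As in [5], $\mathcal S$ is a *shrinking family* if each $S\in\mathcal S$ is provided with an odd polygon $P(S)$ passing through its shrunken children. By induction (see [5, (7), (8)]) we have the following.

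**(2)** If $X$ is a member and $v\in X$, then exactly one perfect matching of $X-v$ consists of polygon edges and fills every set of $\mathcal S$ contained in $X$.

**(3) Theorem** ([10], [6]). *There is a shrinking family $\mathcal S$ with $V\in\mathcal S$, and there are levels $\lambda(S)$, no set having a smaller level than its parent, with the following property. If $\lambda(u,v)$ is the level of the smallest set containing $u$ and $v$, then $h(uv)\le\lambda(u,v)$ for every edge $uv$, with equality for polygon edges.*

**Proof.** Apply the blossom algorithm [8] for optimum perfect matching to $H$. It stops when a tree admits an unbounded dual change. Deleting the set $I$ of inner vertices of this tree leaves at least $|I|+1$ odd components. Since $H$ is hypomatchable, $I$ is empty, and so $V$ has been shrunk.

Let $(y,Y)$ be the final dual solution and $U$ its objective value. By (2) and complementary slackness, $f(v)=U-y_v$. Take $\lambda(S)=2U+\sum(Y_{S'}:S'\supseteq S)$. ∎

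For a member $X\ne V$, let $\mu(X)$ be the level of its parent. Singletons have level $\infty$. Put $Y_S=\lambda(S)-\mu(S)$ for $S\ne V$, and $Y_V=\lambda(V)$. Every perfect matching $M$ of $H-x$ satisfies

$$c(M)=f(x)-f(V)+\sum_{S\in\mathcal S}Y_S|M\cap\gamma(S)|-\sum_{uv\in M}\bigl(\lambda(u,v)-h(uv)\bigr). \tag{4}$$

Every such $M$ fills $V$, so the matching given by (2) is optimal. Moreover, any such $M$ which fills every set has weight $f(x)$ minus the last sum in (4).

We call $c$ *generic* if (3) holds with distinct levels and with strict inequality on all non-polygon edges. In that case each $H-v$ has a unique optimum matching. Also, if $\mu(X)\le\tau<\lambda(X)$, then $X$ is a component of the graph of edges of height greater than $\tau$. Thus the heights determine $\mathcal S$.

**(5) Lemma.** *If the $c_j$ are independent, and each is uniform on some set of $Z$ values, then $c$ is generic with probability at least $1-6m^3/Z$.*

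**Proof.** Fix all weights but $c_j$. Each $f(v)$ is a piecewise linear function of $c_j$ with at most one breakpoint. Each difference $h(e)-h(e')$ therefore has at most five isolated zeros. Since $|V|\le m$, with the stated probability no $c_j$ is such a breakpoint or zero.

In that event every $H-v$ has a unique optimum, so the heights are linear functions near $c$. Two heights which agree at $c$ then agree in a neighbourhood of $c$.

Take $\mathcal S$ as in (3). Decreasing the weight of a non-polygon edge lowers its height and changes no other height. So its height differs from every level. Next let $S,S'$ be distinct sets, named so that $S'\not\subseteq S$. Adding $\delta>0$ to all weights in $\gamma(S)$ adds $\delta q_S$ to every $f(v)$. The heights on $P(S)$ then rise by $\delta$ more than those on $P(S')$. Hence $\lambda(S)\ne\lambda(S')$. ∎

## 3. Some subroutines

Let $c$ be generic. A spanning tree $B$ of maximum height consists of all but one edge of each polygon. The *representation* for $c$ consists of:

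- the values $f(v)$;
- such a tree $B$, stored as a dynamic tree [16];
- a search table giving, for each level, the polygon edge omitted from $B$.

In amortized time $O(\log m)$, a dynamic tree can exchange edges, change a height, find the least height on a path, count the edges attaining it, and select the $i$th of them. This provides the following subroutines.

**(6)** *Find $\lambda(u,v)$.* It is the least height on the path of $B$ from $u$ to $v$.

**(7)** *Move around $P(S)$.* Let $xz$ be the omitted edge. Number the children $0,1,\dots$ along the path of $B$ from $x$ to $z$. The number of the child containing $v\in S$ is the number of edges of height $\lambda(S)$ on the path from $x$ to $v$. The polygon edge joining two consecutive children is found by selection, or is $xz$.

**(8)** *Compare vertices.* Put $u\prec v$ if, in the smallest set containing both, the child containing $u$ has the smaller number. This is a linear order in which every member is an interval.

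**(9)** *List a member $X$.* Given a vertex of $X$ and $\tau$ with $\mu(X)\le\tau<\lambda(X)$, search along edges of height greater than $\tau$. This takes time $O(\operatorname{vol}(X))$.

**(10) Lemma.** *Let $c'$ be obtained from $c$ by increasing one weight, both vectors being generic. Given the set $R$ on which $f$ changes and the new values there, the representation can be updated in amortized time $O((1+\operatorname{vol}(R))\log m)$.*

**Proof.** At most $1+\operatorname{vol}(R)$ heights change, and all increase. Treat them one at a time. When a non-tree edge becomes higher than the lowest edge on its tree path, exchange the two.

Afterwards, examine each non-tree edge which changed height or left $B$. If its height equals the least height on its tree path, enter it in the table, overwriting any entry for that level. Old entries of edges whose heights changed are deleted beforehand.

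No $\lambda(u,v)$ has decreased. Hence an omitted polygon edge for $c'$ which was not examined was already an omitted polygon edge for $c$, at the same height. Its entry is still present, because levels are distinct. Entries for numbers which are no longer levels are never consulted. ∎

## 4. The post-optimality algorithm

Suppose that the weight of $e=ab$ is increased by $\Delta>0$, giving $c'$ and $f'$. The symbols $f,h,\mathcal S,\lambda,\mu$ continue to refer to the generic vector $c$. Put

$$\kappa_0=h(e)+\Delta,\qquad \lambda_0=\lambda(a,b).$$

If $\kappa_0\le\lambda_0$, then $f'=f$ by (4), so assume that $\kappa_0>\lambda_0$. Let $H'=H-a-b$. The values at $a$ and $b$ do not change. For any other vertex $v$,

$$f'(v)=\max\bigl(f(v),\ c'_e+g(v)\bigr), \tag{11}$$

where $g(v)$ is the maximum weight of a perfect matching of $H'-v$, or $-\infty$ if there is none.

We first describe the algorithm as a process on all of $H'$. Section 5 shows that most of it need not be carried out explicitly.

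The vertices of $H'$ are partitioned into odd sets called *nodes*. One node is the *root*, and the others are matched in pairs by edges of $H'$. An alternating tree is grown from the root. Its nodes are *outer* or *inner* according as their depth is even or odd, and the remaining nodes are *free*.

Each vertex $v$ of an outer node has a fixed label $F(v)$. Some of these vertices are *marked*. Each inner node and each marked vertex has a *key* $\kappa$. The *entry* of an inner node is the end in it of the edge from its parent in the tree. Its *exit* is the end in it of its matching edge.

**(12)** *Start.* The nodes are the maximal members containing neither $a$ nor $b$. For each $S\in\mathcal S$ meeting $\{a,b\}$, delete from $P(S)$ the children which meet $\{a,b\}$. This leaves a path with an even number of nodes, except for the smallest set containing both $a$ and $b$. There it leaves two paths, one with an even number of nodes (possibly none) and one with an odd number.

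Let the root be an end node of the odd path, and match all other nodes in consecutive pairs along their paths. Mark the vertices of the root, with key $\kappa_0$ and $F=f+\kappa_0-\lambda_0$. Put $t=2\kappa_0-\lambda_0$.

The parameter $t$ now decreases. We keep a dual solution $(y,Y)$ on $H'$, with

$$y_v=\begin{cases}\frac12\mu(X)-f(v), & v\text{ in a free node }X,\\[2pt] \kappa(X)-\frac12t-f(v), & v\text{ in an inner node }X,\\[2pt] \frac12t-F(v), & v\text{ in an outer node.}\end{cases} \tag{13}$$

Initially $Y_S=\lambda(S)-\mu(S)$ for each $S\in\mathcal S$ contained in a node, and all other $Y_S$ are zero. When $t$ decreases by $\delta$, the value $Y_X$ of a non-singleton node $X$ increases by $\delta$ if $X$ is outer and decreases by $\delta$ if $X$ is inner. A node formed by merging starts with $Y_X=0$.

Each step below is performed when $t$ reaches the stated value. If several are due, the one listed first has priority. The algorithm stops when the root is the only node.

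**(14)** *Absorb.* If $X$ is free and $t=\mu(X)$, merge $X$ and its mate into the root, putting $F=f$ on both. If $X$ is inner and $t=\kappa(X)$, merge $X$ and its mate into the root, putting $F=f$ on $X$. Inner nodes nearest the root are taken first. This step marks no vertices.

**(15)** *Expand.* Suppose that $X\in\mathcal S$ is inner, with key $\kappa$, and $t=2\kappa-\lambda(X)$. Replace $X$ by its children. The even-length path of $P(X)$ from the child containing the entry to the child containing the exit joins the tree, its nodes being alternately inner and outer. The inner ones get key $\kappa$. The vertices of the outer ones are marked, with key $\kappa$ and $F=f+\kappa-\lambda(X)$. The remaining children become free and are matched in consecutive pairs.

**(16)** *Grow.* Suppose that an edge joins $u$ in an outer node to $v$ in a free node $X$, and $t=2\kappa-\mu(X)$, where $\kappa=F(u)+f(v)+c_{uv}$. Attach $X$ to the tree by $uv$, as an inner node with key $\kappa$. Its mate becomes outer, and the vertices of the mate are marked, with key $\kappa$ and $F=f+\kappa-\mu(X)$.

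**(17)** *Shrink.* Suppose that an edge $uv$ joins different outer nodes, and $t=F(u)+F(v)+c_{uv}$. Merge the nodes of the odd polygon which it forms with the tree into one outer node. For each inner node $X$ of this polygon, mark the vertices of $X$, with key $\kappa(X)$ and $F=f+t-\kappa(X)$.

Steps (15)–(17) are those of the blossom algorithm. Step (14) may produce a root which is not hypomatchable. We shall see that this does no harm.

## 5. Discussion of the algorithm

**(18)** *Feasibility.* Free and inner nodes are always members, and two free mates are children of the same set. Substitution in (13) shows that no step changes any $y_v$.

At the start, $y_v=\frac12\mu(X)-f(v)$ on every node $X$, including the root. An edge $uv$ inside a node has slack $\lambda(u,v)-h(uv)$. An edge between nodes $X,X'$ has slack $\frac12(\mu(X)+\mu(X'))-h(uv)$. This is non-negative, because $\lambda(u,v)\le\min(\mu(X),\mu(X'))$, and it is zero on matching edges.

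As $t$ decreases, slack is constant inside nodes and on tree and matching edges. It decreases only on edges from an outer node to a free node or another outer node, and it reaches zero exactly when (16) or (17) is due. For a non-singleton inner node we have $Y_X=\lambda(X)-(2\kappa(X)-t)$, which reaches zero when (15) is due. Thus $(y,Y)$ remains feasible.

Whenever one of (15)–(17) is performed, no absorption is due. So $t>\mu(X)$ for all free $X$, and $t>\kappa(X)$ for all inner $X$. The nodes created by the step satisfy the same inequalities. It follows that a vertex marked at time $t$ has

$$F(v)>f(v)\quad\text{and}\quad\kappa(v)<t. \tag{19}$$

**(20) Lemma.**

(a) *If $u$ was marked as a vertex of the member $X$, and $uv$ is an edge of $H'$ with $v\notin X$, then $F(u)+f(v)+c_{uv}\le\kappa(u)$.*

(b) *The keys of all inner nodes and marked vertices below an inner node $X$ in the tree are at most $\kappa(X)$.*

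(c) *In (16) the vertex $u$ is marked, and in (17) both $u$ and $v$ are marked.*

**Proof.** We claim that $F(u)-f(u)\le\kappa(u)-\mu(X)$. Equality holds in (12), (15) and (16). In (17), $X$ became inner at time $2\kappa(X)-\mu(X)\ge t$, which gives the claim. Since $h(uv)\le\mu(X)$, (a) follows.

If $u$ in (16) were unmarked, then $\kappa=h(uv)\le\mu(X)$, so $t\le\mu(X)$ and $X$ would have been absorbed. Thus $u$ is marked, and (a) shows that (16) preserves (b). The other steps clearly preserve (b).

Unmarked outer vertices lie in the root. If $v$ in (17) were unmarked, then $u$ would be marked and lie below an inner node $X$. By (a) and (b), $t\le\kappa(u)\le\kappa(X)$, and $X$ would have been absorbed. ∎

By (b), an inner node is a child of the root in the tree when it is absorbed. Hence (14) leaves an alternating tree. Every step marks new vertices, removes a set of $\mathcal S$, or enlarges the root, so the algorithm terminates.

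**(21) Proposition.** *At termination $f'(v)=F(v)$ for every vertex $v$ of $H'$. The marked vertices are exactly those with $f'(v)>f(v)$.*

**Proof.** Let $U=c'_e+y(V(H'))+\sum q_SY_S$.

At the start, choose $v$ in the root and extend the matching of nodes, by (2), to a perfect matching of $H'-v$. Its edges have zero slack, and it fills all sets with positive $Y_S$. So its weight is $U-c'_e-y_v$. Together with $e$ it fills every set of $\mathcal S$, and then has $c'$-weight $f(v)+\kappa_0-\lambda_0=F(v)$, by (4). Hence $U=\frac12t$ initially.

When $t$ decreases by $\delta$, each outer node contributes $-\frac12\delta$ to the change in $U$, and each inner node contributes $+\frac12\delta$. There is one more outer node than there are inner nodes. So $U=\frac12t$ throughout. At termination, weak duality gives

$$c'_e+g(v)\le U-y_v=F(v).$$

For unmarked $v$ we have $F(v)=f(v)$, and (11) gives $f'(v)=f(v)$.

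It remains to prove equality in this bound for marked $v$. Call a vertex $v$ of a node $X$ *good* if $X-v$ has a perfect matching of zero-slack edges which fills every subset of $X$ having positive dual value. All vertices of nodes other than the root are good, by the argument for (2). We show by induction that the marked vertices of the root are good. This holds at the start.

Suppose that a pair $X,X'$ is absorbed. For a marked vertex of the old root, use the matching edge between $X$ and $X'$. If $X$ is inner and $v\in X'$, use instead the tree edge from the root to $X$. Its end in the root is marked, by (20c) or by the rule in (15), and is therefore good.

Suppose that (17) shrinks a polygon through the root. Both polygon edges at the root have marked ends there. For a marked $v$, we may therefore use the matching of the polygon which misses only the node containing $v$.

At termination the root is $V(H')$. Complementary slackness now gives $c'_e+g(v)=F(v)$ for marked $v$. By (19) and (11), the proof is complete. ∎

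**(22) Theorem.** *Let $H$ be hypomatchable, and let $c'$ be obtained from $c$ by increasing one weight, both vectors being generic. The representation for $c$ can be converted to that for $c'$ in amortized time*
$$O\bigl((1+\operatorname{vol}(R))\log^2m\bigr),\qquad R=\{v:f'(v)\ne f(v)\}.$$

**Proof.** By (10) and (21), it suffices to find the marked vertices and their labels within this bound.

Two kinds of step are left implicit. One is the absorption of free nodes. The other is a *trivial* expansion, in which the entry and exit lie in the same child.

An inner node is recorded by its key $\kappa$, entry $q$ and exit $p$. A trivial expansion does not alter this record. When all expansions due at time $t$ have been made, the node satisfies $\mu(X)\le2\kappa-t<\lambda(X)$, so (9) can list it if it is shrunk. Its next non-trivial expansion, if $p\ne q$, is due at $2\kappa-\lambda(p,q)$. Its absorption is due at $\kappa$. These times are kept in a priority queue.

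When a vertex is marked, we scan its edges in $H'$. By (20c), candidates for (17) can be queued as soon as both ends are marked. They are discarded if the ends lie in one outer node. Outer nodes are kept by set union, and the polygon in (17) is found by climbing the tree from both ends alternately.

Each growth step and each non-trivial expansion creates at most twice as many inner records as it marks members. So there are $O(|R|)$ records. It remains to schedule (16), and to find the mate of the node grown.

*Anchors and targets.* The *anchors* are $a$, $b$, all entries created so far, and one vertex from each member marked in (12), (15) or (16). For any other vertex $v$, let $X(v)$ be the largest member containing $v$ and no anchor. A free node contains no anchor, but its parent in $\mathcal S$ does. Hence $X(v)$ is the node containing $v$ whenever that node is free.

We keep the anchors sorted by $\prec$. Then $\mu(X(v))$ is the larger of the values $\lambda(v,z)$, where $z$ is the anchor just before or just after $v$.

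A *target* is an unmarked non-anchor vertex $v$ having a marked neighbour. Let $k(v)$ be the maximum of $F(u)+f(v)+c_{uv}$ over its marked neighbours $u$. Call $v$ *live* if $k(v)>\mu(X(v))$, and give it the time $2k(v)-\mu(X(v))$. Every growth step occurs at the time of a live target. We check that targets outside free nodes cause no false events.

- Suppose that $v$ lies in an inner node $X$. Feasibility gives $k(v)\le\kappa(X)$. Since $X$ contains an anchor, $\mu(X(v))\ge\lambda(X)$. So the time of $v$ is at most $2\kappa(X)-\lambda(X)$, which is less than $t$ once the due expansions have been made.

- Suppose that $v$ was absorbed at time $t_0$. Then $\mu(X(v))\ge t_0$: equality holds if its node was free, and an inner node $X$ had $\lambda(X)\ge2\kappa(X)-t_0=t_0$. A neighbour $u$ marked before the absorption has $F(u)+f(v)+c_{uv}\le t_0$, by feasibility at that moment. A neighbour marked later satisfies the same inequality, by (20a) and (19). Thus $v$ is not live.

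*Maintaining the times.* Group the targets according to $X(v)$. Each group is an interval of the targets in the order $\prec$. Only a target with largest $k$ in each group need be queued, and only if it is live. Keep the targets in a balanced search tree ordered by $\prec$, storing subtree maxima of $k$. By (6) and (8), the ends of a group and its best target are found in time $O(\log^2m)$. This bounds the cost of inserting, changing or deleting a target.

A new anchor affects only one group. If it splits that group into $i$ groups, these are found from left to right in time $O(i\log^2m)$. The number of groups never exceeds the number of targets, and decreases only when a target is deleted. There are $O(1+|R|)$ anchors and at most $\operatorname{vol}(R)$ targets. So the sum of the numbers $i$ is $O(1+\operatorname{vol}(R))$.

*Finding the mate.* Let $X(v)$ be grown, and let $S$ be its parent in $\mathcal S$. Since $t>\lambda(S)$, no free child of $S$ has yet been absorbed. So every child which is not free contains an anchor. The free children form paths of $P(S)$, each with an even number of nodes matched in consecutive pairs.

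Take the neighbouring anchor $z$ of $v$ with $\lambda(v,z)=\lambda(S)$. The children numbered strictly between those of $z$ and $v$ are free. The parity of their number therefore determines the mate, and (7) gives the matching edge.

All these operations together take time $O((1+\operatorname{vol}(R))\log^2m)$. ∎

## 6. Raising many weights

Define the *cost* of a single increase to be $1+\operatorname{vol}(R)$. A vertex contributes to this cost however little its value changes. We use random step sizes to ensure that a typical change is large.

Let $c$ be integer-valued, let $N\subseteq E(H)$, and let the current weights be $c-r$. Here $r_j=0$ for $j\notin N$, and $0\le r_j\le\rho$ for a power of two $\rho$. Let $K$ be the least power of two which is at least $3\log_2m$.

**(23)** *Raise $N$.* A *phase* is as follows. Put $\delta=\rho/(2K)$. For each $j\in N$, while $r_j>\rho/2$, choose $i\in\{1,\dots,K\}$ at random with $\Pr(i\ge k)=2^{1-k}$, and decrease $r_j$ by $i\delta$. At the end of the phase, halve $\rho$. Repeat until $\rho<1/m$. In a *last pass*, set the remaining $r_j$ to zero one at a time.

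The sequence of vectors $r$ does not depend on $c$.

**(24) Lemma.** *For each $v$, let $M_v$ be an optimum perfect matching of $H-v$ for $c$, and put*
$$\Phi=m+\sum_v\deg(v)\,|M_v\cap N|.$$
*Each phase has expected cost $O(\Phi\log m)$. If $c$ is generic, the last pass has cost at most $\Phi$.*

**Proof.** A phase has at most $mK$ steps. Fix $v$ and a step on edge $j$, and condition on all earlier steps. As a function of the weight of $j$, $f(v)$ has slope $0$ and then slope $1$, where either part may be absent.

Let $k\le K$ be the least value of $i$ which would change $f(v)$, if there is one. If $k<K$, then given $i\ge k$ we have $i\ge k+1$ with probability $\frac12$, and in that case $f(v)$ gains at least $\delta$. Therefore

$$\Pr(f(v)\text{ changes})\le\frac2\delta\,\mathrm E(\text{gain of }f(v))+2^{1-K}.$$

At the start of the phase, $M_v$ has weight at least $c(M_v)-\rho|M_v\cap N|$, and $f(v)$ never exceeds $c(M_v)$. So the total gain in the phase is at most $\rho|M_v\cap N|$. The expected number of changes of $f(v)$ is thus at most $4K|M_v\cap N|+O(1)$. Multiplying by $\deg(v)$ and summing proves the first assertion.

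During the last pass $\sum r_j<1$, so every matching optimal for the current weights is optimal for $c$. If $c$ is generic, that matching is $M_v$. Hence raising $j$ changes $f(v)$ only when $j\in M_v$. ∎

## 7. Undirected shortest paths

We return to $G$ and $w$, and put $L=\log(mW)$.

**(25) Theorem.** *If $w$ is integer-valued and has margin $\epsilon>0$, then the exact distances from $s$ can be found in expected time $O(\epsilon^{-1}mL^6)$. The algorithm need not know $\epsilon$. It also returns a certificate, checkable in time $O(mL)$, that $w$ is conservative and the distances are correct. Any one shortest path can be read from the certificate in time $O(m)$.*

We use the following standard result, obtained by repeatedly removing balls whose radii have a truncated exponential distribution.

**(26) Theorem** (see Bartal [2]). *Given a graph with at most $n$ vertices, positive edge lengths $\ell_j$, and a number $D>0$, one can find a random partition of the vertices with the following properties. Two vertices in the same part are at distance at most $D$. Edge $j$ joins different parts with probability $O(\ell_j\log n/D+n^{-2})$. The time is $O(\log n)$ times the size of the graph.*

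**Proof of (25).** First replace each $w_j$ by $2((n+1)w_j+1)$. The new weights are even and non-zero, and still have margin $\epsilon$. A shortest path for them is shortest for the old weights, whose value is recovered by dividing by $2n+2$ and rounding down. They are conservative exactly when the old weights are.

*The matching problem.* We use a standard reduction to matching, with one added vertex. Form $H$ as follows.

- For each vertex $v$ of $G$, take two vertices $v^1,v^2$ joined by an edge of weight $0$.
- For each edge $j=uv$ of $G$, take two vertices $(j,u),(j,v)$ joined by an edge of weight $0$.
- Join each $(j,v)$ to $v^1$ and to $v^2$ by *links* of weight $-w_j/2$.
- Add a vertex $o$, joined to all others by edges of weight $0$.

The edges of the first two kinds form a perfect matching $M$ of $H-o$. The graph $H$ is hypomatchable and has $O(m)$ edges. An $M$-alternating circuit corresponds to a circuit $C$ of $G$, and exchanging along it changes the weight by $-w(C)$.

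Multiply all weights in $H$ by $4Z|E(H)|$, where $Z$ is chosen below. Add a random integer from $\{1,\dots,Z\}$ to each edge of $M$, and subtract one such integer from each other edge, all independently. Call the result $c$. Optimum matchings for $c$ are optimum for the unperturbed weights. Exchanging along an alternating circuit now strictly decreases the weight. Hence an optimum perfect matching of $H-x$ differs from $M$ by a single alternating path from $o$ to $x$, which is empty if $x=o$.

Let $\rho$ be the least power of two exceeding $4\sum|c_j|$. To *close* a link is to subtract $\rho$ from its weight. No optimum matching uses a closed link. Initially all links are closed. Then $f(o)=c(M)$, and $f(x)=c(M)-c_{xx'}+c_{ox'}$ for $xx'\in M$. So the initial representation can be built directly.

*The stages.* Give the edges of $G$ lengths $|w_j|$. Choose $k=O(L)$ with $2^k\ge\sum|w_j|$, and put $\mathcal P_k=\{V(G)\}$. Obtain $\mathcal P_{i-1}$ by applying (26), with $D=2^{i-1}$, to the subgraph induced by each part of $\mathcal P_i$. All lengths are at least $2$, so $\mathcal P_0$ consists of singletons.

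For $i=1,\dots,k$, let $N_i$ consist of the links of those edges which lie within a part of $\mathcal P_i$ but join different parts of $\mathcal P_{i-1}$. Stage $i$ opens these links by (23), using (22) for every increase.

After stage $k$, increase the weights of $os^1$ and $os^2$ by $\rho$, using (22) twice. The optimum alternating path to $v^1$ then begins with one of these edges and corresponds to a shortest path from $s$ to $v$. The distance is obtained from $f(v^1)-f(o)-\rho$ by rescaling and rounding.

*The cost of a stage.* Condition on $c$ and $\mathcal P_i$, and put $D=2^i$. These determine the weights at the end of stage $i$. Choose optimum matchings $M_x$ for those weights, independently of $\mathcal P_{i-1}$.

Let $P$ be any path of $G$ with both ends in one part of $\mathcal P_i$. Its ends are joined by a path $Q$ with $|w|(Q)\le D$. The symmetric difference of $P$ and $Q$ is a disjoint union of circuits, and both $w$ and $w-\epsilon|w|$ are conservative. Therefore

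$$w(P)\ge-D,\qquad w(P)-\epsilon|w|(P)\ge-2D. \tag{27}$$

Now consider the alternating path belonging to $M_x$. If it uses links, it corresponds to a simple path $P$ within one part of $\mathcal P_i$, with possibly one additional edge of that part at each end. Each additional edge contributes half its weight.

The total weight is at most zero, since the path $o,x',x$ is also available. By the first inequality of (27), each additional edge has weight at least $-D$. Thus $w(P)\le D$, and the second inequality gives

$$|w|(P)\le3D/\epsilon.$$

By (26), the expected number of edges of $P$ joining different parts of $\mathcal P_{i-1}$ is $O(L/\epsilon)$. Hence $\mathrm E|M_x\cap N_i|=O(L/\epsilon)$ for every $x$, and $\mathrm E\,\Phi=O(mL/\epsilon)$ in (24).

*The total time.* There are $O(L)$ stages, each with $O(L)$ phases, so $O(mL^3)$ weight vectors occur. Each differs from $c$ by a vector independent of the perturbation. By (5), we may choose $Z=O(m^4L^3)$ so that all are generic with probability at least $\frac78$. All numbers have $O(L)$ bits.

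By (24), the total cost on this event is bounded by a random variable of expectation $O(\epsilon^{-1}mL^4)$. By (22) and Markov's inequality, a run therefore finishes correctly in time $O(\epsilon^{-1}mL^6)$ with probability at least $\frac34$.

*The certificate.* From the final numbers $f$, compute the heights. Using Kruskal's algorithm, compute the nested family of components and their levels. Check that this is a shrinking family satisfying (3). Check also that $M$ consists of polygon edges, fills every set, and has weight $f(o)$.

Identity (4) holds for arbitrary numbers $f$. So if the checks succeed, the proposed values differ from the true ones by a constant, and the check at $o$ shows that this constant is zero. It also shows that $M$ is optimal in $H-o$, and hence that $w$ is conservative. Paths are obtained from (2).

Finally, perform independent runs with time limits which double, stopping when the checks succeed. Once the limit is large enough, each run succeeds with probability at least $\frac34$. This gives the stated expected time. ∎

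## 8. Some consequences

In this section $\tilde O$ suppresses powers of $\log(mW)$ and, where $k$ appears, of $\log k$. For a set $Q$ of edges, $w^-(Q)$ is the sum of the absolute values of its negative weights. The first two results require no margin.

**(28) Theorem.** *Let $w$ be conservative and integer-valued, and let $k\ge2$ be an integer. In expected time $\tilde O(km)$ one can find numbers $d(v)$ such that*
$$\operatorname{dist}(s,v)\le d(v)\le w(Q)+w^-(Q)/k$$
*for every vertex $v$ and every path $Q$ from $s$ to $v$.*

**Proof.** Let $w'_j=kw_j$ if $w_j\ge0$, and $w'_j=(k-1)w_j$ otherwise. Consider a circuit $C$ whose positive weights sum to $p$. Since $p\ge w^-(C)$, we have $w'(C)\ge p$ and $|w'|(C)\le2kp$. So $w'$ has margin $1/(2k)$. Apply (25) to $w'$, and divide the distances by $k$. ∎

**(29) Theorem.** *Let $w$ be conservative and integer-valued, and suppose that no shortest path from $s$ has more than $\eta$ negative edges. Then the exact distances from $s$ can be found in expected time $\tilde O((1+\eta)m)$.*

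**Proof.** Modify $w$ as at the start of the proof of (25), so that every circuit has positive weight. Give each edge $j$ a parallel *twin* of weight $|w_j|$. The new graph is conservative, and its only zero circuits consist of a negative edge and its twin. Its shortest paths from $s$ still have at most $\eta$ negative edges.

Run the rest of the algorithm of (25) on this graph with weights $|w|$, which have margin $1$. Then use (23) to raise the links of the negative edges to their true weights. By (24), and with genericity and restarts treated as before, it suffices to show that each optimum alternating path uses $O(1+\eta)$ such links.

Because of the twins, every vertex of $H-o$ is reached by an alternating path beginning with $os^1$ or $os^2$. So all optimum paths begin this way. A path to $v^1$ or $v^2$ corresponds to a shortest path. A path to $(j,v)$, where $j=uv$, corresponds to a path $P$ which is shortest among those from $s$ to $u$ avoiding $j$.

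If $j$ has positive weight, its parallel partner is no heavier, so $P$ is a shortest path. Suppose that $j$ has negative weight, and take a shortest path from $s$ to $v$. If it ends with $j$, delete $j$. Otherwise append the twin of $j$, discarding a circuit if one arises. In either case we find that

$$w(P)+w_j\le\operatorname{dist}(s,v).$$

Thus $P+j$ is a shortest path to $v$, possibly together with the circuit formed by $j$ and its twin. So $P$ has at most $\eta$ negative edges. ∎

A *$T$-join* is a set of edges whose vertices of odd degree are exactly those of $T$. For positive lengths, minimum $T$-joins correspond to minimum perfect matchings of $T$ in the shortest path metric [9].

**(30) Theorem.** *Let $J$ be a minimum $T$-join for positive integer lengths $\ell_j\le W$, and let $k\ge2$ be an integer.*

(a) *Given $J$, in expected time $\tilde O(km)$ one can find a certificate, checkable in near-linear time, that every $T$-join has length at least $(1-1/k)\ell(J)$.*

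(b) *If $J$ remains minimum when the lengths of its edges are multiplied by $1+1/k$, then a certificate of exact optimality can be found within the same bound.*

**Proof.** Let $w=-\ell$ on $J$ and $w=\ell$ elsewhere. The $T$-joins are the symmetric differences of $J$ with disjoint unions of circuits. So $J$ is minimum exactly when $w$ is conservative.

For (a), the certificate that the weights $w'$ of (28) are conservative shows that $k\,\ell(J'\setminus J)\ge(k-1)\,\ell(J\setminus J')$ for every $T$-join $J'$.

For (b), every circuit $C$ satisfies $\ell(C\setminus J)\ge(1+1/k)\,\ell(C\cap J)$. So $w$ has margin $1/(2k+1)$, and (25) applies directly. ∎

With a time limit, (30a) becomes a test for an arbitrary $T$-join. It accepts a minimum one with high probability, and never accepts one for which the stated bound is false.

The last application includes the minimum mean circuit problem in undirected graphs; for exact algorithms see [1].

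**(31) Theorem.** *Suppose that $G$ has a circuit, and let $\ell_j,\tau_j\le W$ be positive integers. Let $\theta^*$ be the minimum of $\ell(C)/\tau(C)$ over circuits $C$, and let $k\ge2$ be an integer. In time $\tilde O(km)$ one can find, with high probability, a number $\theta$ with $(1-2/k)\theta^*\le\theta\le\theta^*$.*

**Proof.** If $0\le\theta\le\theta^*/(1+1/k)$, then $\ell-\theta\tau$ has margin $1/(2k+1)$. After scaling to integers, repeated time-limited runs of (25) certify it conservative with high probability. If $\theta>\theta^*$, no certificate exists.

Since $1/W\le\theta^*\le W$, binary search over the multiples of $1/(kW)$ finds an accepted value $\theta$ whose successor is rejected. With high probability, $\theta+1/(kW)>\theta^*/(1+1/k)$, which gives the result. ∎

Undirected weights which are at least $-1$, and have mean at least $1$ on every circuit, have margin $\frac13$. They are therefore covered by (25). For directed graphs, the general problem reduces to this case by scaling and vertex potentials [3], [4]. We know of no corresponding reduction for undirected graphs. Whether the dependence on $\epsilon$ in (25) can be removed is left open.
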